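# How long do Residual Neural Networks discretize Neural Ordinary Differential Equations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander, Ablin and Peyré proved that a linear Residual Network (ResNet) of depth $N$, trained by gradient flow from a small loss, stays within $O(1/N)$ of a Neural ODE at all training times. We determine how far this theorem extends to stochastic gradient descent (SGD) with step sizes $\eta_k$ and gradient noise $\nu$. It remains true as long as $\nu^2\sum_k\eta_k^2$ is small, and we prove a matching lower bound. For almost every training set, smoothness with depth is lost after a number of steps that does not depend on $N$, and no rotation of the hidden layers restores it. In particular, for step sizes of order $k^{-\alpha}$ the threshold is $\alpha=\frac12$. We then solve an example exactly, for any constant step size in $(0,1]$ and arbitrarily small noise. Its loss stays small forever. Yet the discretization error and the error of the memory-free adjoint method become of order one after order $N$ steps, and consecutive layers decorrelate after order $N^2$ steps, following an explicit profile.

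## 1 Introduction

**Problem setup.** A linear ResNet of depth $N$ and its continuous counterpart are

$$x_n=x_{n-1}+\frac1N\theta_nx_{n-1}\quad(1\le n\le N),\qquad\qquad \frac{\mathrm dx}{\mathrm ds}=\psi(s)x(s)\quad(0\le s\le1).\tag{1}$$

Sander, Ablin and Peyré [1] train the $\theta_n$ by gradient flow, from a smooth initialization with a small loss. They show that $\|\theta_n\|=O(1)$ and $\|\theta_{n+1}-\theta_n\|=O(1/N)$, and that $\theta_n=\psi(n/N)+O(1/N)$ for a Lipschitz function $\psi$ [1, Prop. 2 and Th. 1]. These bounds are uniform in training time. They support the adjoint method of [1], which saves memory by recovering the activations with a reverse Euler scheme.

The experiments of [1] use SGD. Over a bounded training time, SGD with small steps is close to gradient flow, so the question is whether the uniformity in time survives. Our contributions are the following.

- In Section 3, we find the horizon of the theorem of [1] under SGD. The rate $1/N$ holds while $\nu^2\sum_k\eta_k^2$ is small (Th. 1). For almost every training set, this horizon cannot be extended by more than a constant factor (Th. 2).
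- In Section 4, we construct a training set on which we can follow the whole breakdown. The weights grow like $\sqrt k$ after $k$ steps, until consecutive layers decorrelate at $k\asymp N^2$ (Th. 3). The Neural ODE approximation and the adjoint method fail much earlier, at $k\asymp N$ (Th. 4).

## 2 Background and related work

**Large depth limits of trained ResNets.** Marion et al. [2] extend [1] to non-linear residuals trained by gradient flow. Their result holds for bounded training times, and for all times under a Polyak–Łojasiewicz condition. Recent joint limits in width and depth concern a fixed number of steps [3, 4]. None of these results covers a horizon on which gradient noise accumulates.

**Slow motion of SGD.** For a fixed architecture and a step $\eta\to0$, SGD moves along the set of minimizers over order $\eta^{-2}$ steps [5, 6]. The change of variables in our proof of Th. 1 is a first order version of the projection used in [6], which goes back to Katzenberger.

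In linear networks, gradient flow conserves the imbalance between adjacent layers [7], whereas finite steps and noise make it drift [8, 9]. The work closest to Th. 2 is that of Ziyin et al. [9], who compute the resulting equilibrium at fixed depth and find that its first and last layers differ from the others (see also [10]). We use the same drift. What we add are matching bounds on the time needed to leave the Neural ODE regime, independent of the depth.

**Rotations of hidden layers.** Pashakhanloo and Koulakov [11] show, in a diffusion approximation, that SGD rotates the hidden layer of a two-layer linear network at a rate proportional to $\eta^3$. Jeong et al. [12] relate hidden rotations to the loss of continuity across layers that they observe in experiments. Section 4 rests on this mechanism. To our knowledge, its scaling with the depth and its effect on the adjoint method have not been determined before. That reverse integration can fail for badly conditioned weights is well known [13]. In our example every layer has condition number one, and training itself causes the failure.

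**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_j$ for the average over batches. A sequence of random variables $U_N$ is *of exact order* $a_N$ if for every $\delta>0$ there is $c>0$ such that $\mathbb P(c\le U_N/a_N\le1/c)\ge1-\delta$ for large $N$.

## 3 The horizon of implicit regularization

We first extend the theorem of [1] to SGD, and then show that the extension cannot be pushed further. All proofs are in Appendix A.

**Setting.** The training set consists of $J$ batches of $b$ pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$. Let $\Sigma_j$ be the mean of $xx^\top$ over batch $j$. We assume that $\Sigma=\mathbb E_j\Sigma_j$ is invertible, with extreme eigenvalues $m\le M$. Let $B$ be the least squares solution and $\Xi_j$ the mean of $(Bx-y)x^\top$ over batch $j$, so that $\mathbb E_j\Xi_j=0$. The noise level is $\nu=\max_j\|\Xi_j\|_F$.

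The layers are $W_n=I+\theta_n/N$, the network computes $\Pi=W_N\cdots W_1$, and its excess loss is $\ell=\operatorname{Tr}((\Pi-B)\Sigma(\Pi-B)^\top)$.

**Gradient.** For a matrix $G$, let

$$F_n(\theta)G=(W_N\cdots W_{n+1})^\top G\,(W_{n-1}\cdots W_1)^\top .$$

We rescale the gradient by $N$, as in [1]. With independent uniform batches $j_k$ and deterministic steps $\eta_k\ge0$, SGD reads

$$\theta_n(k+1)=\theta_n(k)-\eta_kF_n(\theta(k))\big[(\Pi(k)-B)\Sigma_{j_k}+\Xi_{j_k}\big].\tag{2}$$

The Neural ODE is trained in the same way. Let $X'=\psi X$ with $X(0)=I$, and set

$$\Pi^\infty(\psi)=X(1),\qquad (F^\infty(\psi)G)(s)=(X(1)X(s)^{-1})^\top G\,X(s)^\top.$$

We denote by $\psi_k$ the iterates of (2) with $\Pi^\infty,F^\infty$ in place of $\Pi,F$ and with the same batches.

### 3.1 Before the horizon

**Theorem 1** (SGD follows a Neural ODE). *There are $\bar\eta,C>0$, depending only on $d$, $m$ and a bound on the norms of the samples, with the following property. Suppose that $\theta(0)=0$, $\psi_0=0$ and $\eta_k\le\bar\eta$, and let*

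$$\varepsilon=\ell(0)+\sum_{k\ge0}\nu^2\eta_k^2 .$$

*For every $N$, with probability at least $1-C\sqrt\varepsilon$, one has for all $k$*

$$\|\psi_k\|_\infty+\operatorname{Lip}(\psi_k)\le C\varepsilon^{1/4},\qquad \max_n\big\|\theta_n(k)-\psi_k(\tfrac nN)\big\|+\|\Pi(k)-\Pi^\infty(\psi_k)\|\le\frac{C\varepsilon^{1/4}}N .$$

A finite horizon $K$ is covered by setting $\eta_k=0$ for $k\ge K$. If there is a single batch, or if the labels are exactly linear, then $\nu=0$ and there is no restriction on the training time.

### 3.2 A matching lower bound

Weights may look rough only because the hidden layers are written in unrelated orthonormal bases. Our lower bound rules out this explanation.

**Definition 1.** A network is *$R$-smooth* if there are orthogonal matrices $O_0,\dots,O_N$, with $O_0=O_N=I$, such that the weights $\theta'_n=N(O_nW_nO_{n-1}^\top-I)$ satisfy $\|\theta_n'\|\le R$ and $\|\theta'_{n+1}-\theta'_n\|\le R/N$ for all $n$.

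The networks of [1, Prop. 2] and of Th. 1 are $R$-smooth with $R$ independent of the depth and of the training time. Let

$$\mathcal A=\mathbb E_j\big[Z_j^\top Z_j-Z_jZ_j^\top\big],\qquad Z_j=B^\top\Xi_j .$$

**Theorem 2** (Loss of smoothness). *If $d\ge2$, $J\ge2$ and $Jb>d$, then $\mathcal A\ne0$ for Lebesgue almost every training set. Whenever $\mathcal A\neq0$, for every $R\ge1$ there is $\bar\eta_R>0$ such that, for all steps $\eta_k\le\bar\eta_R$ and all $K$,*

$$\limsup_{N\to\infty}\ \sup_{\theta(0)}\ \mathbb P\big(\theta(k)\text{ is $R$-smooth for all }k\le K\big)\le\frac{136\sqrt d\,R^2}{\|\mathcal A\|_F\sum_{k<K}\eta_k^2}.$$

**Implication.** Multiplying the residuals $Bx-y$ by $\lambda$ multiplies both $\nu^2$ and $\|\mathcal A\|_F$ by $\lambda^2$. The two theorems therefore match in the noise level as well as in the step sizes. For almost every training set with a small initial loss, they give the following.

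- With a small constant step $\eta$, smoothness with depth lasts for order $(\nu\eta)^{-2}$ steps. Making the network deeper does not extend this horizon.
- With $\eta_k=\eta(k+1)^{-\alpha}$, $\alpha>\frac12$ and $\eta$ small, the conclusion of [1] holds for all times with high probability.
- With the same schedule and $0<\alpha\le\frac12$, for any $\eta>0$ and any $R$, the probability of remaining $R$-smooth for all times tends to $0$ as $N\to\infty$. To see this, apply Th. 2 from the first step at which $\eta_k\le\bar\eta_R$.

## 4 An exactly solvable breakdown

Th. 2 does not say when the Neural ODE becomes a wrong description of the network, and it says nothing when $\mathcal A=0$. We now give a training set with $\mathcal A=0$ on which the breakdown still occurs and can be computed.

**Setting.** Identify $\mathbb R^4$ with the quaternions $\mathbb H$, with imaginary units $e_1,e_2,e_3$. There are six batches, one for each $\xi_j\in\{\pm\sigma e_1,\pm\sigma e_2,\pm\sigma e_3\}$. Batch $j$ contains the four pairs

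$$\big(x,\ (1+\xi_j)x\big),\qquad x\in\{2,\,2e_1,\,2e_2,\,2e_3\}.\tag{3}$$

Thus $\Sigma_j=B=I$, and the task is to learn the identity from labels with relative error $\sigma$. The weights are unconstrained $4\times4$ matrices, initialized at $0$. Since $\ell(0)=0$, all the hypotheses of [1, Th. 1] hold. We fix a constant step $\eta\in(0,1]$ and take any $\sigma>0$ below a threshold that depends only on $\eta$.

### 4.1 Evolution of the weights

**Theorem 3** (Exact profile). *For every $N$, every $k$ and every sequence of batches, $\ell(k)\le16\sigma^2$, and all singular values of all layers are equal to the same number $1+O(\sigma/N)$. Moreover, there are numbers*

$$\gamma_n=\frac{2\eta^3\sigma^4}{3(2-\eta)}\Big(1-\frac{2(n-1)}N\Big)^2+O(\sigma^5),\qquad\gamma_n\ge0,$$

*independent of $k$, such that with $t=\gamma_nk/N^2$,*

$$\mathbb E\|\theta_n(k)\|^2=2N^2\big(1-e^{-t/2}\big)+O\big(1+\sqrt k+k/N\big),\tag{4}$$

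$$\mathbb E\|\theta_{n+1}(k)-\theta_n(k)\|^2=N^2\big(2-3e^{-2t/3}+e^{-2t}\big)+O\big(N+k/N\big).\tag{5}$$

*The implied constants depend only on $\eta$.*

The rate $\gamma_n$ is bounded away from zero, uniformly in $N$, except possibly on a fraction $O(\sqrt\sigma)$ of the layers around the middle. For $1\ll k\ll N^2$, Eq. (4) then gives $\mathbb E\|\theta_n\|^2\sim\gamma_nk$.

For $k\asymp N^2$, consecutive weights differ by order $N$, whereas they differ by $O(1/N)$ under gradient flow. This is the largest order possible for layers of bounded norm. As $t$ grows, the main term of (5) tends to $2N^2$, its value for independent uniform unit quaternions.

### 4.2 Distance to the ODE and adjoint method

Fix a unit input $x_0$. Let $x(1)$ be the output of the Neural ODE (1) with the weights of the trained network, that is, $\psi=\theta_n(k)$ on $(\frac{n-1}N,\frac nN]$. The adjoint method of [1] recovers the activations by $\tilde x_N=x_N$ and $\tilde x_{n-1}=\tilde x_n-\frac1N\theta_n(k)\tilde x_n$.

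**Theorem 4** (Failure after order $N$ steps). *Let $N\to\infty$ and $k=k_N\to\infty$ with $k/N^2\to0$. Then*

$$\log\frac{\|x_N\|}{\|x(1)\|}\qquad\text{and}\qquad\log\frac{\|\tilde x_0\|}{\|x_0\|}$$

*are of exact order $k/N$. If $k/N\to0$, the errors $\|x(1)-x_N\|$ and $\|\tilde x_0-x_0\|$ are also of exact order $k/N$. If $k/N\to\infty$, then $x(1)\to0$ and $\|\tilde x_0\|\to\infty$ in probability, although $\|x_N-x_0\|\le2\sigma$.*

The gradient of the first layer on a sample is proportional to $(\nabla_{x_1}L)\,x_0^\top$, where $L$ is the loss on that sample. Its relative error under the adjoint method is therefore that of $\tilde x_0$. On this task, the depth required by the adjoint method grows linearly with the number of training steps.

## Conclusion, limitations and future works

Under SGD, the implicit regularization of linear ResNets towards Neural ODEs generically lasts until $\nu^2\sum_k\eta_k^2$ is of order one. A small loss throughout training guarantees neither closeness to the Neural ODE nor accuracy of the adjoint method.

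Th. 1 is proved for the zero initialization, and the admissible step size in Th. 2 depends on $R$. The scales $N$ and $N^2$ are established for the training set (3) only, and they come with large constants when $\eta$ and $\sigma$ are small. In that example, unlike in Th. 2, rotating the hidden layers would restore smoothness. Weight decay on $\theta$, which the experiments of [1] use, breaks this symmetry and is not covered here, nor are non-linear residuals. It would be useful to know how much weight decay restores uniformity in time.

# APPENDIX

## A Proofs

We write $\mathbb E_k$ for the expectation given $j_0,\dots,j_{k-1}$. For any $G$, the matrices $\nabla_n=F_n(\theta)G$ satisfy the identity used in [1],

$$W_{n+1}^\top\nabla_{n+1}=\nabla_nW_n^\top,\qquad\text{that is,}\qquad N(\nabla_{n+1}-\nabla_n)=\nabla_n\theta_n^\top-\theta_{n+1}^\top\nabla_{n+1}.\tag{6}$$

Likewise, $\nabla=F^\infty(\psi)G$ satisfies

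$$\nabla'=\nabla\psi^\top-\psi^\top\nabla.\tag{7}$$

### A.1 Proof of Th. 1

Constants depend only on the quantities listed in the theorem. By enlarging $C$, we may assume that $\varepsilon$ is small. We treat the Neural ODE and the rescaled discretization error as a single system, and show that this system stays near $0$.

**1) The joint system.** Let $H=H^2([0,1];\mathbb R^{d\times d})$, whose norm controls $\|\psi\|_\infty+\operatorname{Lip}(\psi)$. Let $H_N$ be $(\mathbb R^{d\times d})^N$ with the squared norm $\|u_1\|_F^2+N\sum_n\|u_{n+1}-u_n\|_F^2$. Uniformly in $N$,

$$c\max_n\|u_n\|\le\|u\|_{H_N}\le C\big(\max_n\|u_n\|+N\max_n\|u_{n+1}-u_n\|\big).$$

Let $S_N\psi=(\psi(n/N))_n$. For $w=(\psi,u)$ in the Hilbert space $H\times H_N$, put $\theta=S_N\psi+u/N$ and define

$$E(w)=\Big(\Pi^\infty(\psi)-B,\ N\big(\Pi(\theta)-\Pi^\infty(\psi)\big)\Big),$$

$$\mathbf F(w)(G,G')=\Big(F^\infty(\psi)G,\ N\big(F(\theta)-S_NF^\infty(\psi)\big)G+F(\theta)G'\Big).$$

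Pairs of matrices carry the Frobenius norm, and in this subsection $|\cdot|$ denotes Hilbert norms. Let $w_k=(\psi_k,\,N(\theta(k)-S_N\psi_k))$ and $E_k=E(w_k)$. Then $w_0=0$, and (2) becomes

$$\Delta_k:=w_{k+1}-w_k=-\eta_k\mathbf F(w_k)\mathbf G_k,\qquad\mathbf G_k=E_k\Sigma_{j_k}+(\Xi_{j_k},0),\tag{8}$$

where $\Sigma_{j_k}$ multiplies both components of $E_k$.

**2) Bounds that are uniform in $N$.** We claim that $E$, $\mathbf F$ and their first three derivatives are bounded on the unit ball. These maps extend holomorphically to complex weights, with transposes taken without conjugation. By Cauchy's estimates, it is enough to bound $E$ and $\mathbf F$ on the complex ball of radius $2$.

The first components are bounded by Grönwall's lemma and (7). By (6), the maps $\theta\mapsto\Pi(\theta)$ and $\theta\mapsto F(\theta)G\in H_N$, for $\|G\|\le1$, are bounded on bounded sets of the norm $\max_n\|\theta_n\|$. By Cauchy's estimates they are also Lipschitz there. Replacing $\theta$ by $S_N\psi$ therefore changes them by $O(1/N)$.

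Now let $\theta=S_N\psi$. Since $\psi$ is Lipschitz, the error bound for Euler's scheme gives $W_{n'}\cdots W_{n+1}=X(n'/N)X(n/N)^{-1}+O(1/N)$. Hence $\Pi=\Pi^\infty+O(1/N)$ and $\nabla_n=\nabla(n/N)+O(1/N)$. By (6), (7) and the fact that $\nabla'$ is Lipschitz,

$$N(\nabla_{n+1}-\nabla_n)=\nabla'(\tfrac nN)+O(\tfrac1N)=N\big(\nabla(\tfrac{n+1}N)-\nabla(\tfrac nN)\big)+O(\tfrac1N).$$

So $(\nabla_n)_n-S_N\nabla=O(1/N)$ in $H_N$, which proves the claim.

Let $\Lambda(w)=\mathrm dE(w)\,\mathbf F(w)$. The vector $\mathbf F(0)(G,G')$ is the pair of constant functions $(G,G')$, and $\mathrm dE(0)$ maps it to $(G,G')$. Thus $\Lambda(0)=\mathrm{Id}$. Choose $r\le\frac12$, independent of $N$, such that $\|\Lambda(w)-\mathrm{Id}\|\le m/(2M)$ for $|w|\le2r$. Let $\kappa$ be the first $k$ with $|w_k|>r$. For $k<\kappa$ we have $|\Delta_k|\le C\eta_k(|E_k|+\nu)$, which is at most $r$ if $\bar\eta$ is small.

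**3) The residual stays small.** For $k<\kappa$,

$$E_{k+1}=E_k-\eta_k\Lambda(w_k)\mathbf G_k+O(|\Delta_k|^2).\tag{9}$$

We have $\mathbb E_k\mathbf G_k=E_k\Sigma$ and $\langle E_k,\Lambda(w_k)(E_k\Sigma)\rangle\ge\frac m2|E_k|^2$. For small $\bar\eta$ this gives

$$\mathbb E_k|E_{k+1}|^2\le(1-\tfrac m2\eta_k)|E_k|^2+C\nu^2\eta_k^2.$$

Therefore

$$|E_k|^2+\frac m2\sum_{i<k}\eta_i|E_i|^2+C\sum_{i\ge k}\nu^2\eta_i^2,$$

stopped at $\kappa$, is a non-negative supermartingale. Its initial value is $O(\varepsilon)$ because $E_0=(I-B,0)$. It follows that

$$\mathbb P\Big(\sup_{k\le\kappa}|E_k|>\varepsilon^{1/4}\Big)\le C\sqrt\varepsilon,\qquad\mathbb E\sum_{k<\kappa}\big(\eta_k|E_k|^2+\nu^2\eta_k^2\big)\le C\varepsilon.\tag{10}$$

**4) The weights stay small.** The length $\sum_k|\Delta_k|$ may be infinite, so we first remove the part of the motion that only serves to change $E$. Let $A=\mathbf F\Lambda^{-1}$ and $\hat w_k=w_k-A(w_k)E_k$. By (8) and (9), $A(w_k)(E_{k+1}-E_k)=\Delta_k+O(|\Delta_k|^2)$. Hence, for $k<\kappa$,

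$$\hat w_{k+1}-\hat w_k=-\big(\mathrm dA(w_k)\Delta_k\big)E_k+O(|\Delta_k|^2).$$

Since $\mathbb E_k\Delta_k=O(\eta_k|E_k|)$, the conditional mean and the conditional second moment of this increment are both $O(\eta_k|E_k|^2+\nu^2\eta_k^2)$.

By (10), the predictable part of $\hat w_{k\wedge\kappa}-\hat w_0$ has expected total variation $O(\varepsilon)$, and its martingale part has second moment $O(\varepsilon)$. By the inequalities of Markov and Doob, both parts stay below $\varepsilon^{1/4}$ with probability at least $1-C\sqrt\varepsilon$.

Together with (10) and $\hat w_0=O(\sqrt\varepsilon)$, this gives $|w_k|+|E_k|\le C\varepsilon^{1/4}<r$ for all $k\le\kappa$, with probability at least $1-C\sqrt\varepsilon$. On this event $\kappa=\infty$, and the theorem follows from the definitions of $w_k$ and $E_k$. ∎

### A.2 Proof of Th. 2

**1) Genericity.** The matrix $\mathcal A$ is a rational function of the samples, so it is enough to find one training set where it is non-zero. Let $(f_i)$ be the canonical basis. Put $(f_1,f_1+f_2)$ and $(f_1,f_1-f_2)$ in two different batches. Complete with $(f_i,f_i)$ for $2\le i\le d$ and with copies of $(0,0)$. Then $\Sigma$ is invertible, $B=I$, and $\mathcal A$ is a positive multiple of $f_1f_1^\top-f_2f_2^\top$.

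**2) A quantity that smoothness bounds.** Let $a=\|\mathcal A\|_F$, $N\ge2R$, $\eta_k\le1$, and

$$D=N^2\big(W_2^\top W_2-W_1W_1^\top\big),\qquad S=\frac1a\big\langle\mathcal A,\,W_1^\top DW_1\big\rangle .$$

The changes of basis of Definition 1 leave $S$ and $\Pi$ unchanged, and they commute with the update (2). To estimate one step from an $R$-smooth network, we may thus assume that $\theta$ itself satisfies the bounds of Definition 1. Since

$$D=N(\theta_2-\theta_1)+N(\theta_2-\theta_1)^\top+\theta_2^\top\theta_2-\theta_1\theta_1^\top,$$

we get $\|D\|\le4R^2$ and $|S|\le16\sqrt d\,R^2$.

**3) Its drift.** Constants with a subscript $R$ depend on $R$ and on the training set. A step replaces $W_n$ by $W_n-\frac{\eta_k}N\nabla_n$, with $G=(\Pi-B)\Sigma_{j_k}+\Xi_{j_k}$. By (6) the terms linear in $\eta_k$ cancel, and

$$D(k+1)-D(k)=\eta_k^2\big(\nabla_2^\top\nabla_2-\nabla_1\nabla_1^\top\big).$$

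Both $\nabla_1$ and $\nabla_2$ are equal to $\Pi^\top G+O_R(1/N)=Z_{j_k}+O_R(\sqrt{\ell(k)}+1/N)$. Also, $W_1=I+O_R(1/N)$ before and after the step. Hence $|S(k+1)-S(k)|\le C_R(\eta_k^2+1/N)$, and

$$\mathbb E_k[S(k+1)-S(k)]\ge\eta_k^2\big(a-C_R\sqrt{\ell(k)}\big)-\frac{C_R}N\ge\eta_k^2\Big(\frac a2-C'_R\,\ell(k)\Big)-\frac{C_R}N.\tag{11}$$

All products of consecutive layers have singular values in $[e^{-2R},e^R]$. A Taylor expansion of the loss therefore gives

$$\mathbb E_k\ell(k+1)-\ell(k)=-\frac{2\eta_k}N\sum_n\big\|F_n(\theta)[(\Pi-B)\Sigma]\big\|_F^2+O_R(\eta_k^2)\le-c_R\eta_k\ell(k)+C_R\eta_k^2.\tag{12}$$

**4) Conclusion.** Let $\kappa$ be the first step at which the network is not $R$-smooth. We may assume that $\kappa>0$, so that $\ell(0)\le C_R$. Let $\tau=\mathbb E\sum_{k<\kappa\wedge K}\eta_k^2$. Summing (12) gives

$$\mathbb E\sum_{k<\kappa\wedge K}\eta_k\ell(k)\le C_R(1+\tau).$$

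For small $\bar\eta_R$ and large $N$, the last step changes $S$ by at most $1$. Summing (11) then yields

$$32\sqrt d\,R^2+1\ \ge\ \mathbb E[S(\kappa\wedge K)-S(0)]\ \ge\ \frac a2\tau-C''_R\bar\eta_R(1+\tau)-\frac{C_RK}N .$$

Choose $\bar\eta_R$ with $C''_R\bar\eta_R\le\min(1,a/4)$. Then $a\tau\le136\sqrt d\,R^2+4C_RK/N$, uniformly in $\theta(0)$. We conclude with $\tau\ge\mathbb P(\kappa>K)\sum_{k<K}\eta_k^2$. ∎

### A.3 Proof of Th. 3

Let $h=1/N$. Constants now depend only on $\eta$. We identify a quaternion with the matrix of left multiplication by it. Transposition is then conjugation, and the spectral norm is the modulus $|\cdot|$. We identify imaginary quaternions with $\mathbb R^3$, so that $uv-vu=2u\times v$. For a unit quaternion $q$, $\mathrm{Ad}(q)$ is the rotation $v\mapsto qvq^{-1}$.

For $\pi$ in the ball $\mathbb B=\{\pi\in\mathbb H:|\pi-1|\le2\sigma\}$, let

$$z_j(\pi)=N\log\Big(1-h\eta\,|\pi|^{-2h}\,\bar\pi\,(\pi-1-\xi_j)\Big),\qquad T_j(\pi)=\pi e^{z_j(\pi)}.$$

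Taylor's formula gives, uniformly in $N$,

$$z_j(\pi)=\eta\big(\xi_j-(\pi-1)\big)+O(\sigma^2),\qquad T_j(\pi)-1=(1-\eta)(\pi-1)+\eta\xi_j+O(\sigma^2),\tag{13}$$

with remainders that are $O(\sigma)$-Lipschitz in $\pi$. For small $\sigma$, each $T_j$ therefore maps $\mathbb B$ into itself and is $(1-\eta+C\sigma)$-Lipschitz. The Markov chain $\pi_0=1$, $\pi_{k+1}=T_{j_k}(\pi_k)$ thus has a unique stationary law $\mu$ on $\mathbb B$.

We first show that this chain determines the whole network.

**Lemma 1** (Exact solution). *After $k$ steps, with $z^{(i)}=z_{j_i}(\pi_i)$,*

$$X_n:=W_n\cdots W_1=e^{nhz^{(0)}}e^{nhz^{(1)}}\cdots e^{nhz^{(k-1)}}\qquad(0\le n\le N).$$

*Proof.* The formula holds for $k=0$. Assume it at step $k$. Then $\Pi=\pi_k$ and $|X_n|=\rho^n$ with $\rho=|\pi_k|^h$, so $\bar X_n=\rho^{2n}X_n^{-1}$. The bracket in (2) is $G=\pi_k-1-\xi_{j_k}$, and

$$F_n(\theta)G=\overline{\pi_kX_n^{-1}}\;G\;\bar X_{n-1}=\rho^{-2}X_n\,\bar\pi_kG\,X_{n-1}^{-1}.$$

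The updated layer is therefore

$$X_n\big(1-h\eta\rho^{-2}\bar\pi_kG\big)X_{n-1}^{-1}=X_ne^{hz^{(k)}}X_{n-1}^{-1}.$$

The product of the first $n$ updated layers telescopes to $X_ne^{nhz^{(k)}}$. ∎

In particular $\ell(k)=4|\pi_k-1|^2\le16\sigma^2$ and $|W_n|=\rho=1+O(\sigma h)$. This is the first claim of the theorem.

Now fix $n$ and let $s=(n-1)h$. Let $\zeta_j=\operatorname{Im}z_j$, and for $s'\in\mathbb R$ let $Q_k(s')=\prod_{i<k}\exp(s'\zeta_{j_i}(\pi_i))$, ordered from left to right. Define

$$Y_k(a)=Q_k(s+ah)Q_k(s)^{-1}\ \ (a=1,2),\qquad U_k=\mathrm{Ad}(Q_k(s)),\qquad g_j(\pi)=\mathrm{Ad}\big(e^{s\zeta_j(\pi)}\big).$$

By Lemma 1, $W_n=\rho Y_k(1)$ and $W_{n+1}=\rho Y_k(2)Y_k(1)^{-1}$. Moreover,

$$Y_{k+1}(a)=Y_k(a)\exp\big(ah\,U_k\zeta_{j_k}(\pi_k)\big),\qquad U_{k+1}=U_k\,g_{j_k}(\pi_k).\tag{14}$$

The increments in (14) are correlated. We handle this by martingale approximation [14] and perturbed test functions [15]. Both require solving a Poisson equation uniformly in $n$ and $N$, which the symmetry of the training set makes possible.

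The rotation group of the cube acts on $\mathbb H$ by automorphisms and permutes the $\xi_j$. The families $T_j,\zeta_j,g_j$ are equivariant under its simultaneous action on $j$ and $\pi$. Let $\mathcal V$ be either $\mathbb R^3$, or the space of symmetric $3\times3$ matrices with the Frobenius norm and the action $g\cdot\Gamma=g\Gamma g^\top$. For $f:\mathbb B\to\mathcal V$, let

$$Pf(\pi)=\mathbb E_j\big[g_j(\pi)\cdot f(T_j\pi)\big].$$

The operator $P$ preserves equivariance.

**Lemma 2** (Correctors). *Let $f:\mathbb B\to\mathcal V$ be Lipschitz and equivariant. Set $\bar f=0$ in the vector case and $\bar f=\frac13(\int\operatorname{Tr}f\,\mathrm d\mu)I$ in the matrix case. There is an equivariant $u$, called the corrector of $f$, such that*

$$f+Pu-u=\bar f,\qquad\operatorname{Lip}(u)\le C\operatorname{Lip}(f),\qquad\|u\|_\infty\le C\sigma\operatorname{Lip}(f).$$

*Proof.* The value $f(1)$ is fixed by the group of the cube. It is therefore zero in the vector case and a scalar matrix in the matrix case, so it is fixed by every rotation. Hence $Pf=f(1)+P(f-f(1))$. Since $\|f-f(1)\|_\infty\le2\sigma\operatorname{Lip}(f)$ and $\operatorname{Lip}(g_j)\le C$, for small $\sigma$ we get

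$$\operatorname{Lip}(Pf)\le(1-\eta+C\sigma)\operatorname{Lip}(f)+C\|f-f(1)\|_\infty\le(1-\eta/2)\operatorname{Lip}(f).$$

Applying the same facts to $P^kf$, we see that it lies within $2\sigma(1-\eta/2)^k\operatorname{Lip}(f)$ of zero, or of a scalar matrix. In the matrix case, $\int\operatorname{Tr}P^kf\,\mathrm d\mu$ does not depend on $k$. In both cases, $\|P^kf-\bar f\|_\infty\le C\sigma(1-\eta/2)^k\operatorname{Lip}(f)$. Take $u=\sum_{k\ge0}(P^kf-\bar f)$. ∎

We can now prove the remaining claims.

**1) The rate $\gamma_n$.** Let $p(\pi)=\operatorname{Im}\log\pi$, so that $e^{p(T_j\pi)}=e^{p(\pi)}e^{\zeta_j(\pi)}$. Up to terms of order three in $(p,\zeta_j)$, the Baker–Campbell–Hausdorff formula gives

$$p\circ T_j=p+\zeta_j+p\times\zeta_j,\qquad g_j\,(p\circ T_j)=p\circ T_j+2s\,\zeta_j\times p .$$

By (13), $\zeta_j=\eta(\xi_j-p)+O(\sigma^2)$ with an $O(\sigma)$-Lipschitz remainder. Therefore

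$$f_j:=\zeta_j-g_j\,(p\circ T_j)+p=(2s-1)\,\eta\;p\times\xi_j+O(\sigma^3),$$

with an $O(\sigma^2)$-Lipschitz remainder. Since $\mathbb E_j\xi_j=0$, the corrector $u_0$ of $\mathbb E_jf_j$ is $O(\sigma^3)$. Put $u=u_0-p$ and

$$v_j:=\zeta_j+g_j\,(u\circ T_j)-u=(2s-1)\,\eta\;p\times\xi_j+O(\sigma^3).$$

By construction, $\mathbb E_jv_j=0$ exactly. Define

$$\Gamma=\mathbb E_j[v_jv_j^\top],\qquad\gamma_n=\int\operatorname{Tr}\Gamma\,\mathrm d\mu.$$

We have $\mathbb E_j|p\times\xi_j|^2=\frac23\sigma^2|p|^2$. Stationarity and (13) give

$$\int|p|^2\,\mathrm d\mu=(1-\eta)^2\int|p|^2\,\mathrm d\mu+\eta^2\sigma^2+O(\sigma^3),$$

so that $\int|p|^2\,\mathrm d\mu=\eta\sigma^2/(2-\eta)+O(\sigma^3)$. This proves the formula for $\gamma_n$.

**2) Martingale increments.** By the Baker–Campbell–Hausdorff formula,

$$e^{-ahu}\,e^{ah\zeta_j}\,e^{ah\,g_j(u\circ T_j)}=\exp\big(ah\,v_j+a^2h^2\beta_j+O(h^3)\big),$$

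where $\beta_j=-u\times\zeta_j+(\zeta_j-u)\times g_j(u\circ T_j)$ is equivariant and Lipschitz. Let $u_2$ be the corrector of $\mathbb E_j\beta_j$, and set

$$\hat Y_k(a)=Y_k(a)\exp\big(ah\,U_ku(\pi_k)\big)\exp\big(a^2h^2\,U_ku_2(\pi_k)\big).$$

Then $\hat Y_k=Y_k+O(h)$, and $\hat Y_0=(1,1)$ because $u(1)=u_2(1)=0$. By (14),

$$\hat Y_{k+1}(a)=\hat Y_k(a)\exp\big(ah\,V_k+a^2h^2V'_k+O(h^3)\big),\tag{15}$$

where $V_k=U_kv_{j_k}(\pi_k)$ and $V'_k=U_k\big(\beta_{j_k}+g_{j_k}(u_2\circ T_{j_k})-u_2\big)(\pi_k)$. These are bounded, and they satisfy $\mathbb E_kV_k=\mathbb E_kV'_k=0$ and $\mathbb E_k[V_kV_k^\top]=U_k\cdot\Gamma(\pi_k)$.

**3) Averaging.** Let $\varphi$ be a fixed smooth function of two unit quaternions. Let $\mathsf H\varphi(y_1,y_2)$ be the Hessian at $0$ of $v\in\mathbb R^3\mapsto\varphi(y_1e^v,y_2e^{2v})$, and let $\mathcal L\varphi=\operatorname{Tr}\mathsf H\varphi$. By (15),

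$$\mathbb E_k\varphi(\hat Y_{k+1})=\varphi(\hat Y_k)+\frac{h^2}2\big\langle U_k\cdot\Gamma(\pi_k),\,\mathsf H\varphi(\hat Y_k)\big\rangle+O(h^3).$$

Let $\chi$ be the corrector of $\Gamma$, so that $\Gamma+P\chi-\chi=\frac{\gamma_n}3I$. Then

$$\Phi_k=\varphi(\hat Y_k)+\frac{h^2}2\big\langle U_k\cdot\chi(\pi_k),\,\mathsf H\varphi(\hat Y_k)\big\rangle$$

satisfies $\mathbb E_k\Phi_{k+1}=\Phi_k+\frac16\gamma_nh^2\mathcal L\varphi(\hat Y_k)+O(h^3)$. If $\mathcal L\varphi=-\lambda\varphi$ with $\lambda\ge0$, this gives $\mathbb E\Phi_{k+1}=e^{-\lambda\gamma_nh^2/6}\,\mathbb E\Phi_k+O(h^3)$. Hence

$$\mathbb E\varphi(\hat Y_k)=e^{-\lambda t/6}\varphi(1,1)+O(h^2+kh^3).\tag{16}$$

**4) Eigenfunctions.** The Laplacian of $e^v$ at $0$ is $-3$. Thus $\operatorname{Re}y_1$ and $\operatorname{Re}y_2$ are eigenfunctions, with $\lambda=3$ and $\lambda=12$. Since $|y-1|^2=2-2\operatorname{Re}y$ for a unit quaternion, (16) gives

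$$N^2\,\mathbb E|\hat Y_k(1)-1|^2=2N^2(1-e^{-t/2})+O(1+kh)=O(1+k).\tag{17}$$

As $\theta_n=N(\hat Y_k(1)-1)+O(1)$, this proves (4).

For (5), we have $|W_{n+1}-W_n|^2=\rho^2(2-2\varphi(Y_k))$ with $\varphi(y_1,y_2)=\operatorname{Re}(y_2y_1^{-2})$, and

$$\varphi(y_1e^v,y_2e^{2v})=\operatorname{Re}\big(y_2\,e^vy_1^{-1}e^{-v}\,y_1^{-1}\big).$$

The Laplacian of $e^vye^{-v}$ at $0$ is $-8\operatorname{Im}y=4(\bar y-y)$. Hence $\mathcal L\varphi=-4\varphi+4\operatorname{Re}y_2$, and $\varphi+\frac12\operatorname{Re}y_2$ is an eigenfunction with $\lambda=4$. By (16),

$$\mathbb E\varphi(Y_k)=\tfrac32e^{-2t/3}-\tfrac12e^{-2t}+O(h+kh^3),$$

which proves (5). ∎

### A.4 Proof of Th. 4

Let $\mathcal E=\sum_n|W_n-1|^2=h^2\sum_n|\theta_n(k)|^2$.

**1) $\mathcal E$ is of exact order $k/N$.** The upper bound follows from (4) and Markov's inequality.

For the lower bound, take any sequence of layers $n\le N/4$. For small $\sigma$, $\gamma_n$ is bounded away from zero, so along a subsequence $\gamma_n\to\gamma>0$. By (15),

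$$\hat Y_k(1)-1=h\sum_{i<k}\hat Y_i(1)V_i+O(kh^2).$$

By (17) and the orthogonality of martingale increments, replacing $\hat Y_i(1)$ by $1$ costs $O(kh^2)$ in $L^2$. Thus $\theta_n(k)-\sum_{i<k}V_i$ has $L^2$ norm $O(1+kh)=o(\sqrt k)$.

By the definition of $\chi$,

$$\sum_{i<k}\mathbb E_i[V_iV_i^\top]-\frac{k\gamma_n}3I=\sum_{i<k}\Big(U_i\cdot\chi(\pi_i)-\mathbb E_i\big[U_{i+1}\cdot\chi(\pi_{i+1})\big]\Big).$$

The right-hand side is a bounded term plus a martingale with bounded increments, so it is $O(\sqrt k)$ in $L^2$.

We use the martingale central limit theorem [16, Cor. 3.1]: if the increments of an array of martingales tend uniformly to zero, and their conditional covariances have sums converging in probability to a constant matrix, then the martingales converge in law to the centered Gaussian with that covariance. It shows that $\theta_n(k)/\sqrt k$ converges in law to $\mathcal N(0,\frac\gamma3I_3)$.

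The sequence of layers was arbitrary. So for every $\delta>0$ there is $c>0$ such that $\max_{n\le N/4}\mathbb P(|\theta_n(k)|^2\le ck)\le\delta$ for large $N$. By Markov's inequality, with probability at least $1-2\delta$, at least half of these layers satisfy $|\theta_n(k)|^2>ck$. Then $\mathcal E\ge ck/(10N)$.

**2) $\mathcal E$ determines the norms.** Recall that $|W_n|=\rho=1+O(h)$, so that $2\operatorname{Re}(W_n-1)=\rho^2-1-|W_n-1|^2$. Since $x(1)=e^{W_N-1}\cdots e^{W_1-1}x_0$ and $|e^w|=e^{\operatorname{Re}w}$,

$$\log\frac{|x_N|}{|x(1)|}=N\log\rho-\frac N2(\rho^2-1)+\frac{\mathcal E}2=\frac{\mathcal E}2+O(h).$$

Next, $\tilde x_0=(2-W_1)\cdots(2-W_N)\,W_N\cdots W_1x_0$ and $|2-W_n|^2=2-\rho^2+2|W_n-1|^2$. Hence

$$\log\frac{|\tilde x_0|}{|x_0|}=\frac12\sum_n\log\Big(1-(\rho^2-1)^2+2\rho^2|W_n-1|^2\Big).$$

As $|W_n-1|\le3$, this lies between $c\,\mathcal E-Ch$ and $C\mathcal E$. Because $h=o(k/N)$, both logarithms are of exact order $k/N$. Together with $|x_N-x_0|=|\pi_k-1|\le2\sigma$, this proves the claims for $k/N\to\infty$. It also gives the lower bounds on the two errors when $k/N\to0$.

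**3) Upper bounds on the errors.** We have

$$e^{W_n-1}=W_n\big(1+O(|W_n-1|^2)\big),\qquad 2-W_n=W_n^{-1}\big(1-(W_n-1)^2\big).$$

Expand the products defining $x(1)$ and $\tilde x_0$. Since the modulus is multiplicative,

$$|x(1)-x_N|+|\tilde x_0-x_0|\le C\big(e^{C\mathcal E}-1\big).$$

When $k/N\to0$, the right-hand side is $O(k/N)$ in probability. ∎
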